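\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\Inf}{\mathrm{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\E}{\mathbf{E}}

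\title{Optimal many-run tomography of quantum processes with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an arbitrary quantum process with memory (a quantum comb) of total dimension~$D$, we show that $\Theta(D^2m)$ runs are necessary and sufficient to learn a classical description that no experiment on $m$ runs can reliably distinguish from the process. The experiment may be adaptive and may interleave the runs. For processes of rank~$r$ the answer is $\Theta(rDm)$, under a condition on $r$ that always holds for channels. The constants do not depend on the number of time steps. By comparison, optimal diamond-distance tomography gives a bound quadratic in~$m$, already for a noisy qubit channel.

The same algorithm extends the state tomography bounds of Flammia and O'Donnell to processes: $\wt{O}(rD/\eps)$ runs suffice for relative entropy $\eps$ per run in every experiment of every length, and $O(r^{.5}D^{1.5}/\eps)$ runs suffice for Bures $\chi^2$-divergence~$\eps$ in every one-run experiment. As a corollary, tomography of general combs in the strategy norm takes $\Theta(D^2/\eps^2)$ runs.
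\end{abstract}

\epigraph{\emph{Remember that all models are wrong; the practical question is how wrong do they have to be to not be useful.}}{Box and Draper~\cite{BD87}}

\section{Introduction}

One performs tomography on a quantum device in order to predict what it will do later. The device may hold a memory that correlates its behavior at different times, and the later experiment may use it many times, feeding outputs back in as inputs. How much data is needed for a description that remains valid for $m$ uses?

When the device is a source of states, this is the problem of tomography in \emph{infidelity}. The infidelity of $m$ copies is at most $m$ times that of one copy, so an algorithm with cost proportional to $1/\eps$ needs data proportional to~$m$. Flammia and O'Donnell~\cite{FO24} showed that $\wt{O}(1/\eps)$ scaling survives for the more demanding losses of relative entropy and $\chi^2$-divergence. They ended by asking which other quantum learning tasks have this scaling, as opposed to $1/\eps^2$.

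For a device with inputs there is an obstacle. Some errors add up coherently over the $m$ uses, and must be learned to precision $1/m$. Others add up incoherently, and cannot be learned beyond precision $1/\sqrt m$ from $O(m)$ uses. Which errors are of which kind depends on the unknown device, since the later experiment may use error correction or feedback tailored to it.

We show that a single measurement scheme, fixed in advance, learns every error to the precision required. Thus $1/\eps$ scaling holds for all finite-dimensional causal processes, with optimal dependence on the dimension.

\subsection{Different losses for processes, and prior work}

A \emph{$T$-step process}, also called a comb, strategy, or process tensor~\cite{CDP09,GW07,PRF+18}, receives a system $A_1$, returns $B_1$, receives $A_2$, and so on until it returns~$B_T$. It may keep a private quantum memory between steps. One such interaction is a \emph{run}, and different runs have independent memories. Channels are the case $T=1$, and states are the case $T=\dim A_1=1$. Throughout we write
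\begin{equation}
 X=A_1\otimes B_1\otimes\cdots\otimes B_{T-1}\otimes A_T,\quad B=B_T,\qquad d=\dim X,\quad b=\dim B,\quad D=db.
\end{equation}
A process is described by its Choi operator $J$ on $X\otimes B$, and its \emph{rank} is the rank of~$J$.

An \emph{$m$-run experiment} $\calE$ is any quantum circuit that interacts with $m$ runs, interleaving their steps as it likes, and outputs a state $\calE(J^{\otimes m})$. With $\mathrm{F}(\rho,\varsigma)=\|\sqrt\rho\sqrt\varsigma\|_1$ denoting fidelity, our main loss is
\begin{equation}
 \Inf_m(J,J')=\sup_{m\text{-run experiments }\calE}\Bigl\{1-\mathrm{F}\bigl(\calE(J^{\otimes m}),\calE(J'^{\otimes m})\bigr)\Bigr\}.
\end{equation}
Note that $\calE$ may depend on both $J$ and $J'$, and that $\sqrt{\Inf_m}$ is a metric because Bures distance is. Taking $m=1$ and trace distance in place of infidelity gives the \emph{strategy distance}, which for channels is the \emph{diamond distance}.

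For rank-$r$ states, infidelity $\eps$ is achieved with $\wt O(rD/\eps)$ copies~\cite{HHJ+17}, and in fact with $O(rD/\eps)$ copies~\cite{PSTW25}. The bounds of~\cite{FO24} are $\wt O(rD/\eps)$ for relative entropy and $\wt O(r^{.5}D^{1.5}/\eps)$ for Bures $\chi^2$-divergence. The logarithms in the latter were removed in~\cite{PSTW26}.

For unitary channels, Haah, Kothari, O'Donnell, and Tang~\cite{HKOT23} showed that diamond distance $\eps$ takes $\Theta(d^2/\eps)$ runs; see~\cite{HLY26,SZ26} for parallel algorithms. For rank-$r$ channels, $O(rD/\eps^2)$ runs suffice, as shown by Mele and Bittel~\cite{MB25} and by Chen et al.~\cite{CGO+26}. The $1/\eps^2$ dependence is necessary except in the boundary case $br=d$~\cite{CGO+26,CO26}. To control $m$ runs by the triangle inequality one takes $\eps\approx1/m$. Outside the boundary case, these results therefore give $O(rDm^2)$ for our problem.

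For $T\geq2$ we are not aware of tight bounds even when $m=1$. State tomography of $J/d$ achieves strategy distance $\eps$ with $O(rDd^2/\eps^2)$ runs, which gives $O(rDd^2m^2)$ for our problem.

\subsection{Our results}

We assume throughout that the rank bound $r$ satisfies
\begin{equation}\label{eq:range}
 d/b\leq r\leq D.
\end{equation}
The rank of every channel lies in this range, and $r=D$ covers all processes. All implicit constants are universal, and $0<\eps,\delta\leq1/2$. Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an algorithm that uses $n=O\bigl((rD+d\log(1/\delta))/\eps\bigr)$ runs of an unknown process $J$ of rank at most $r$ and outputs the classical description of a process $\wh J$ of rank at most $r$ such that, with probability at least $1-\delta$,
\[
 \Inf_m(J,\wh J)\leq m\eps\qquad\text{for all }m\geq1.
\]
The runs are made in lockstep: step $t$ of all runs is performed at once. For channels, the queries are parallel.
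\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal $\eta_0>0$ such that the following holds whenever $b\geq2$. Suppose an $n$-run experiment, given any process $J$ of rank at most $r$, outputs with probability at least $2/3$ a process $\wh J$ with $\Inf_m(J,\wh J)\leq\eta_0$. Then $n=\Omega(rDm)$.
\end{theorem}

(If $b=1$, the last step has no effect and may be deleted.) Taking $\eps=\eta_0/m$ in Theorem~\ref{thm:main} gives:

\begin{corollary}
For $b\geq2$, learning a process to a small constant error in all $m$-run experiments takes $\Theta(rDm)$ runs. With no rank assumption it takes $\Theta(D^2m)$ runs.
\end{corollary}

\begin{corollary}\label{cor:strategy}
For $b\geq2$ and $\eps$ below a universal constant, learning an arbitrary process to strategy distance $\eps$ takes $\Theta(D^2/\eps^2)$ runs.
\end{corollary}

We also obtain the two stronger losses of~\cite{FO24}. Write $\mathrm S(\rho\|\varsigma)=\tr\rho(\ln\rho-\ln\varsigma)$. Write $\mathrm D_{\chi^2}(\rho\|\varsigma)$ for the Bures $\chi^2$-divergence, the largest classical $\chi^2$-divergence obtainable by measuring the two states.

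\begin{theorem}\label{thm:strong}
Given runs of a process $J$ of rank at most $r$, one can output a process $\wh J$ with either of the following guarantees, with probability at least~$.99$.
\begin{enumerate}
\item[(a)] Using $O((rD/\eps)\log(D/\eps))$ runs: $\mathrm S\bigl(\calE(J^{\otimes m})\,\|\,\calE(\wh J^{\otimes m})\bigr)\leq m\eps$ for every $m$ and every $m$-run experiment~$\calE$.
\item[(b)] Using $O(r^{.5}D^{1.5}/\eps)$ runs: $\mathrm D_{\chi^2}\bigl(\calE(J)\,\|\,\calE(\wh J)\bigr)\leq\eps$ for every one-run experiment~$\calE$.
\end{enumerate}
\end{theorem}

One can always treat a process as a channel from $A_1\cdots A_T$ to $B_1\cdots B_T$. However, Theorem~\ref{thm:main} cannot be obtained by applying any channel tomography algorithm in this way.

\begin{proposition}\label{prop:feedback}
For $T=2$, $D=8$ and $r=2$, an algorithm for the task in Theorem~\ref{thm:lower} that uses each run only as a channel from $A_1A_2$ to $B_1B_2$ can require $\Omega(m^2)$ runs, even if it is adaptive and coherent across runs.
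\end{proposition}

\begin{remark}
Our results concern the number of runs, and we make no claim about running time. If $T\geq2$ and the rank is below $d/b$, our upper bounds apply with $r=\lceil d/b\rceil$ but need not be tight.
\end{remark}

The proof has two parts. In Section~\ref{sec:basic} we show that a one-run quantity, a complex overlap between purifications, controls all the losses above. In Section~\ref{sec:tomo} we estimate a purification with respect to this quantity, by probing the process with a Gaussian superposition of strategies and Fourier transforming the register that holds the strategy. The lower bounds are in Section~\ref{sec:lower}.

\section{Basic results on processes and divergences}\label{sec:basic}

\begin{notation}
We write $\|\cdot\|$, $\|\cdot\|_\Fro$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms. Tensor factors of the identity $\Id$ are often omitted.
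\end{notation}

\subsection{Processes, testers, and purifications}

\begin{definition}
A \emph{process} is an operator $J\succeq0$ on $X\otimes B$ with $\tr J=d$ for which there are operators $J^{(t)}$ on $A_1B_1\cdots A_tB_t$, with $J^{(T)}=J$ and $J^{(0)}$ a scalar, satisfying
\[
 \tr_{B_t}J^{(t)}=J^{(t-1)}\otimes\Id_{A_t}\qquad(1\leq t\leq T).
\]
Let $\calS$ be the real vector space of Hermitian $H$ on $X$ for which there are operators $H^{(t)}$ on $A_1B_1\cdots A_t$, with $H^{(T)}=H$, satisfying
\[
 \tr_{A_t}H^{(t)}=H^{(t-1)}\otimes\Id_{B_{t-1}}\qquad(2\leq t\leq T).
\]
We give $\calS$ the inner product $\tr(HH')$. A \emph{tester} is a density matrix in~$\calS$.
\end{definition}

These are the standard definitions, except that we have multiplied processes, and divided testers, by $\prod_{t<T}\dim B_t$. For $T=1$ every density matrix is a tester. In general $\Id/d$ is a tester, and every $J\succeq0$ with $\tr_BJ=\Id_X$ is a process. An example is the \emph{depolarizing process} $J_\circ=\Id/b$. Applying the two recursions alternately shows that
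\begin{equation}\label{eq:norm}
 \tr(HJ)=\tr H\qquad\text{for every $H\in\calS$ and every process $J$.}
\end{equation}

We use three results of Gutoski and Watrous and of Chiribella, D'Ariano, and Perinotti.

\begin{fact}[\cite{GW07,CDP09}]\label{fact:combs}\leavevmode
\begin{enumerate}
\item[(a)] For every $m$-run experiment, the map $\calE$ giving its output $\calE(J^{\otimes m})$ may be taken linear and completely positive. It satisfies $\tr\calE(J^{\otimes m})=1$ for all processes~$J$.
\item[(b)] For every tester $\sigma$ there is a one-run experiment with output $\sigma^{1/2}J\sigma^{1/2}$.
\item[(c)] If $Q\succeq0$ on $X\otimes B$ has $\tr(\sigma Q)\leq\lambda$ for all testers $\sigma$, then $Q\preceq\lambda J$ for some process~$J$.
\end{enumerate}
\end{fact}

\begin{notation}
Let $E=\C^r$, $\calV=X\otimes B\otimes E$, and $k=br$. Thus $k\geq d$ and $\dim\calV=dk=rD$. We regard $Y\in\calV$ as a $d\times k$ matrix, on which operators on $X$ act from the left. We write $Y^\sharp$ for the same array arranged as a $D\times r$ matrix, and we set $J_Y=Y^\sharp(Y^\sharp)^\dagger=\tr_E|Y\rangle\langle Y|$. We call $Y$ a \emph{purification} if $J_Y$ is a process.
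\end{notation}

By \eqref{eq:norm}, a purification has $\tr(Y^\dagger\sigma Y)=1$ for every tester~$\sigma$.

\begin{definition}
For purifications $Y,Y'$, let $\displaystyle\ell(Y,Y')=\max_{\text{testers }\sigma}\bigl|1-\tr(Y'^\dagger\sigma Y)\bigr|$.
\end{definition}

The real part of this overlap underlies the fidelity of strategies~\cite{GRS18}, and it is quadratic in $Y-Y'$:
\begin{equation}\label{eq:real}
 2\re\bigl(1-\tr(Y'^\dagger\sigma Y)\bigr)=\tr\bigl((Y-Y')^\dagger\sigma(Y-Y')\bigr).
\end{equation}
The imaginary part is linear in $Y-Y'$, and it measures coherent error. For channels, $Y^\top$ is a Stinespring isometry $V$, and $\ell$ is the numerical radius of $\Id-V'^\dagger V$. This operator and its infinitesimal version are familiar from limits on channel metrology and discrimination~\cite{FI08,YF17,ZJ21,HMNW25}.

\subsection{From one run to many}

For channels, a bound like Theorem~\ref{thm:infid} below follows from the usual query-by-query argument, as in the works just cited. Interleaved runs with memory call for a different argument. We extend the segment from $Y'$ to $Y$ to a complex line.

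Throughout this subsection, let $Y,Y'$ be purifications and let $\Gamma=Y-Y'$. Fix an $m$-run experiment and write $\calE(Q)=\tr_{E'}(RQR^\dagger)$. Define the vector-valued polynomial
\begin{equation}\label{eq:Psi}
 \Psi(z)=(R\otimes\Id_{E^{\otimes m}})(Y'+z\Gamma)^{\otimes m}=\sum_{j=0}^mz^j\Psi_j.
\end{equation}
We regard $\Psi(z)$ as a matrix with rows indexed by the output system, so that $\Psi(z)\Psi(z)^\dagger=\calE(J_{Y'+z\Gamma}^{\otimes m})$.

\begin{lemma}\label{lem:growth}
If $\ell(Y,Y')\leq\eps$, then $\|\Psi(z)\|_\Fro^2\leq\exp\bigl(2m\eps(|z|+|z|^2)\bigr)$ for all $z\in\C$. Consequently,
\begin{equation}\label{eq:parseval}
 \sum_j4^j\|\Psi_j\|_\Fro^2\leq e^{12m\eps}.
\end{equation}
\end{lemma}
\begin{proof}
For a tester $\sigma$, put $w=1-\tr(Y'^\dagger\sigma Y)$. By \eqref{eq:real},
\[
 \tr(\sigma J_{Y'+z\Gamma})=1-2\re(zw)+2|z|^2\re w\leq\lambda:=1+2\eps(|z|+|z|^2).
\]
Fact~\ref{fact:combs}(c) gives $J_{Y'+z\Gamma}\preceq\lambda J''$ for some process $J''$. Taking tensor powers and using Fact~\ref{fact:combs}(a), we get $\|\Psi(z)\|_\Fro^2\leq\lambda^m$. Averaging over the circle $|z|=2$ gives \eqref{eq:parseval}.
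\end{proof}

\begin{theorem}\label{thm:infid}
$\Inf_m(J_Y,J_{Y'})\leq7m\,\ell(Y,Y')$.
\end{theorem}
\begin{proof}
Let $\eps=\ell(Y,Y')$; we may assume $m\eps\leq1/7$. The unit vectors $\Psi(1)$ and $\Psi(0)=\Psi_0$ purify the two outputs. By Uhlmann's theorem, Cauchy--Schwarz and \eqref{eq:parseval}, the infidelity is at most
\[
 \tfrac12\|\Psi(1)-\Psi(0)\|_\Fro^2\leq\tfrac12\Bigl(\sum_{j\geq1}4^{-j}\Bigr)\Bigl(\sum_{j\geq1}4^j\|\Psi_j\|_\Fro^2\Bigr)\leq\frac{e^{12m\eps}-1}{6}.
\]
This is at most $7m\eps$ by convexity, since $e^{12/7}<7$.
\end{proof}

\subsection{Relative entropy and \texorpdfstring{$\chi^2$}{chi-squared}-divergence}

Following~\cite{FO24}, we make these divergences finite by mixing in a little noise. Set
\begin{equation}\label{eq:mix}
 J'_\eps=(1-\eps)J_{Y'}+\eps J_\circ.
\end{equation}
The reverse Pinsker inequality of~\cite{FO24} bounds relative entropy by infidelity times a worst-case log-ratio. Both factors grow with $m$, so that route would give a bound quadratic in $m$. We interpolate between the two instead.

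\begin{theorem}\label{thm:KL}
If $\ell(Y,Y')\leq\eps\leq1/2$, then $\mathrm S\bigl(\calE(J_Y^{\otimes m})\,\|\,\calE(J_\eps'^{\otimes m})\bigr)\leq21m\eps\Lambda$, where $\Lambda=1+\frac12\ln(2D/\eps)$.
\end{theorem}
\begin{proof}
Call the two states $\rho$ and $\varsigma$. Since $J'_\eps$ is positive definite, the range of every $\Psi(z)$ lies in the support of $\varsigma$, and we restrict to this support. Consider the bounded holomorphic function
\[
 G(w)=\varsigma^{-w/2}\,\Psi(e^{1-\Lambda w}),\qquad0\leq\re w\leq1.
\]
When $\re w=0$, Lemma~\ref{lem:growth} with $|z|=e$ gives $\|G(w)\|_2^2\leq e^{21m\eps}$.

When $\re w=1$, the point $z=e^{1-\Lambda w}$ has $|z|^2=\eps/(2D)$. Applying \eqref{eq:real} to the tester $\Id/d$ gives $\|\Gamma\|_\Fro^2\leq2d\eps$, so $J_\Gamma\preceq2D\eps J_\circ$. Therefore
\[
 J_{Y'+z\Gamma}\preceq(1+\eps)J_{Y'}+(1+1/\eps)|z|^2J_\Gamma\preceq(1+\eps)(J_{Y'}+\eps J_\circ)\preceq\tfrac{1+\eps}{1-\eps}J'_\eps\preceq e^{3\eps}J'_\eps.
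\]
Thus $\Psi(z)\Psi(z)^\dagger\preceq e^{3m\eps}\varsigma$, which means $\|G(w)\|_\infty^2\leq e^{3m\eps}$.

Let $\theta=1/\Lambda$ and $\alpha=1/(1-\theta)>1$. The three-lines theorem for Schatten norms (see~\cite{Bei13}, where it is applied to sandwiched R\'enyi divergences) states that
\[
 \|G(\theta)\|_{2\alpha}\leq\Bigl(\sup_{\re w=0}\|G(w)\|_2\Bigr)^{1-\theta}\Bigl(\sup_{\re w=1}\|G(w)\|_\infty\Bigr)^{\theta}.
\]
As $G(\theta)=\varsigma^{-\theta/2}\Psi(1)$, we obtain $\frac1\theta\ln\|\varsigma^{-\theta/2}\rho\,\varsigma^{-\theta/2}\|_\alpha\leq21m\eps\Lambda$. The left side is the sandwiched R\'enyi divergence of order $\alpha$, which is at least $\mathrm S(\rho\|\varsigma)$~\cite{MDS+13}.
\end{proof}

\begin{proposition}\label{prop:chi}
Suppose $\ell(Y,Y')\leq\eta$ and $J_\Gamma\preceq\beta J_\circ$. Then every one-run experiment satisfies
\[
 \mathrm D_{\chi^2}\bigl(\calE(J_Y)\,\|\,\calE(J'_\eps)\bigr)\leq64\eta+8\beta\eta/\eps+8\eps.
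\]
\end{proposition}
\begin{proof}
Fix a POVM on the output. Let $p_i,q_i,a_i^2,c_i^2,u_i$ be the weights of outcome $i$ on the images under $\calE$ of $J_Y,J'_\eps,J_{Y'},J_\Gamma,J_\circ$ respectively, with $a_i,c_i\geq0$. Then $q_i=(1-\eps)a_i^2+\eps u_i$ and $c_i^2\leq\beta u_i$. Since $\Psi(1)=\Psi_0+\Psi_1$, we have $|p_i-a_i^2|\leq2a_ic_i+c_i^2$. Using $q_i\geq\max\{a_i^2/2,\eps u_i\}$,
\[
 \frac{(p_i-q_i)^2}{q_i}\leq\frac{4\,(4a_i^2c_i^2+c_i^4+\eps^2a_i^4+\eps^2u_i^2)}{q_i}\leq4\bigl(8c_i^2+\beta c_i^2/\eps+2\eps^2a_i^2+\eps u_i\bigr).
\]
Now sum over $i$. We have $\sum a_i^2=\sum u_i=1$, and $\sum c_i^2\leq2\eta$ by \eqref{eq:real} and Fact~\ref{fact:combs}(c).
\end{proof}

\section{Quantum process tomography}\label{sec:tomo}

Section~\ref{sec:plan} explains the idea. Section~\ref{sec:prep} prepares the state to be measured, Section~\ref{sec:meas} defines the measurement, and Section~\ref{sec:noise} bounds its noise. The estimator and its consequences are in Sections~\ref{sec:central} and~\ref{sec:conclude}.

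\subsection{The plan: a Fourier transform over testers}\label{sec:plan}

Suppose we had about $s$ copies of a purification $Y$, and ignore the dimensions. Pure state tomography gives an estimate $x$ within $1/\sqrt s$ of~$Y$. By \eqref{eq:real}, this controls the real part of the overlap to order $1/s$. It remains to learn $\im\tr(x^\dagger\sigma Y)$ to order $1/s$, for all testers $\sigma$ at once.

If the copies were obtained with tester $\sigma$, the \emph{amplitude} of outcome $x$ has phase about $s\im\tr(x^\dagger\sigma Y)$. For a fixed $\sigma$ this is an unobservable global phase. If $\sigma$ is held in superposition, it becomes a relative phase that is linear in $\sigma$, and a Fourier transform reads off its coefficients. Linearity is exact when the number of runs is Poisson distributed, so we work with coherent states. Measuring $x$ also disturbs the register holding $\sigma$, and the main technical step is to bound this disturbance.

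Reading a linear phase by a multidimensional Fourier transform is the idea of Jordan's gradient algorithm~\cite{Jor05}, which has been used for tomography with state-preparation unitaries~\cite{ACGN23}. Passing to a random purification follows~\cite{TWZ25,PSTW25,MB25,CGO+26}.

\begin{notation}
With $C$ a sufficiently large universal constant, set
\[
 \nu=C(k+\ln(1/\delta)),\qquad\nu'=C(D+\ln(1/\delta)),\qquad s=7\nu/\eps.
\]
Let $g(H)\propto\exp(-\nu\|H\|_\Fro^2/2)$ be the Gaussian probability density on~$\calS$. Put $\tau_H=s(\Id+H)$ if $\|H\|\leq1/2$, and $\tau_H=s\Id$ otherwise. Thus $\tau_H\in\calS$ and $\frac s2\Id\preceq\tau_H\preceq\frac{3s}2\Id$.
\end{notation}

Fix a $\frac14$-net $\mathcal N$ of the unit sphere of $X$ with $|\mathcal N|\leq81^d$. Every Hermitian $H$ satisfies $\|H\|\leq2\max_{u\in\mathcal N}|u^\dagger Hu|$. For $H\sim g$, each $u^\dagger Hu$ is a centered Gaussian of variance at most $1/\nu$. Hence
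\begin{equation}\label{eq:Htail}
 \Pr[\|H\|>a]\leq2\cdot81^de^{-\nu a^2/8}.
\end{equation}
The same bound holds for the orthogonal projection of $H$ onto any subspace of~$\calS$.

\subsection{Preparing the state}\label{sec:prep}

In the Fock space $\mathcal F=\bigoplus_N\mathrm{Sym}^N(\calV)$, let $\coh(\alpha)=e^{-\|\alpha\|_\Fro^2/2}\bigoplus_N\alpha^{\otimes N}/\sqrt{N!}$ be the coherent state of $\alpha\in\calV$. For a purification $Y$, define the unit vector $\Phi_Y\in L^2(\calS;\mathcal F)$ by
\[
 \Phi_Y(H)=\sqrt{g(H)}\,\coh(\tau_H^{1/2}Y).
\]
For a unitary $U$ on $E$, write $Y_U=(\Id_{XB}\otimes U)Y$, which is another purification of~$J_Y$. Below, $U$ is Haar-random.

The next lemma is the random purification channel of~\cite{TWZ25}, in the form for symmetric states noted in~\cite{GML25}. We include the short proof.

\begin{lemma}\label{lem:purify}
For each $N$ there is a channel that, for every unit $\psi\in\mathrm{Sym}^N(\calV)$, maps $\tr_{E^{\otimes N}}|\psi\rangle\langle\psi|$ to $\E_UU^{\otimes N}|\psi\rangle\langle\psi|U^{\dagger\otimes N}$.
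\end{lemma}
\begin{proof}
Schur--Weyl duality gives $(X\otimes B)^{\otimes N}=\bigoplus_\lambda Q_\lambda\otimes P_\lambda$ and $E^{\otimes N}=\bigoplus_\lambda Q'_\lambda\otimes P_\lambda$, where the $P_\lambda$ are irreducible representations of~$S_N$. A symmetric vector has the form $\bigoplus_\lambda\psi_\lambda\otimes\Omega_\lambda$, with $\psi_\lambda\in Q_\lambda\otimes Q'_\lambda$ and $\Omega_\lambda$ the invariant maximally entangled vector in $P_\lambda\otimes P_\lambda$. Let $\rho_\lambda$ be the marginal of $\psi_\lambda$ on~$Q_\lambda$. The input is $\bigoplus_\lambda\rho_\lambda\otimes\Id/\dim P_\lambda$. By Schur's lemma, the desired output is $\bigoplus_\lambda\rho_\lambda\otimes(\Id/\dim Q'_\lambda)\otimes|\Omega_\lambda\rangle\langle\Omega_\lambda|$. So it suffices to measure $\lambda$, discard $P_\lambda$, and prepare the remaining factors.
\end{proof}

\begin{proposition}\label{prop:prep}
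The state $\E_U|\Phi_{Y_U}\rangle\langle\Phi_{Y_U}|$ can be prepared, without knowledge of $Y$, from a random number $N$ of lockstep runs of~$J_Y$. Moreover $\Pr[N>3sd]\leq\delta/4$.
\end{proposition}
\begin{proof}
Define a number $p_N$ and a density matrix $\omega_N\succ0$ by
\[
 p_N\,\omega_N=\int_\calS g(H)\,\frac{e^{-\tr\tau_H}}{N!}\,\tau_H^{\otimes N}\,dH.
\]
The distribution $(p_N)$ is a mixture of Poisson distributions with means $\tr\tau_H\leq3sd/2$. A Chernoff bound gives $\Pr[N>3sd]\leq e^{-sd/2}\leq\delta/4$.

Let $K_N$ send $v\in X^{\otimes N}$ to the function $H\mapsto\sqrt{g(H)e^{-\tr\tau_H}/N!}\,(\tau_H^{1/2})^{\otimes N}v$. Then $K_N^\dagger K_N=p_N\omega_N$, so $K_N=\sqrt{p_N}\,W_N\omega_N^{1/2}$ for an isometry~$W_N$. By \eqref{eq:norm} we have $\|\tau_H^{1/2}Y\|_\Fro^2=\tr\tau_H$, whatever the purification~$Y$. Hence the $N$-particle component of $\Phi_Y$ is
\[
 K_NY^{\otimes N}=\sqrt{p_N}\,W_N\psi_N,\qquad\text{where }\psi_N=\omega_N^{1/2}Y^{\otimes N}\in\mathrm{Sym}^N(\calV).
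\]
Averaging over the global phase of $U$ removes all coherence between different values of~$N$. It therefore suffices to draw $N$ from $(p_N)$, prepare the $U$-average of $\psi_N$, and apply~$W_N$.

Now $N$ lockstep runs form a single $T$-step process $J_Y^{\otimes N}$ with systems $A_t^{\otimes N},B_t^{\otimes N}$. If $\sigma$ is a tester, then $\sigma^{\otimes N}$ is a tester for these larger systems, directly from the definition. By convexity so is~$\omega_N$. Fact~\ref{fact:combs}(b) thus lets us prepare $\omega_N^{1/2}J_Y^{\otimes N}\omega_N^{1/2}=\tr_{E^{\otimes N}}|\psi_N\rangle\langle\psi_N|$, and Lemma~\ref{lem:purify} finishes the job.
\end{proof}

\begin{remark}
The infinite-dimensional spaces are only a means of description. Given $N$, everything after the runs amounts to a POVM on $(X\otimes B)^{\otimes N}$.
\end{remark}

\subsection{The measurement}\label{sec:meas}

We use two standard identities for coherent states:
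\[
 \langle\coh(\alpha)|\coh(\beta)\rangle=e^{-\|\alpha-\beta\|_\Fro^2/2+i\im\tr(\alpha^\dagger\beta)},\qquad\pi^{-dk}\int_\calV|\coh(\alpha)\rangle\langle\coh(\alpha)|\,d\alpha=\Id.
\]
For $\tau\succ0$, the map $x\mapsto\tau^{1/2}x$ on $\calV$ has real Jacobian $(\det\tau)^k$. Hence
\begin{equation}\label{eq:het}
 \phi\longmapsto\Bigl(x\mapsto\pi^{-dk/2}(\det\tau)^{k/2}\langle\coh(\tau^{1/2}x)|\phi\rangle\Bigr)
\end{equation}
is an isometry from $\mathcal F$ to $L^2(\calV)$. Our measurement has three steps.
\begin{enumerate}
\item Controlled on $H$, apply \eqref{eq:het} with $\tau=\tau_H$.
\item Apply the unitary Fourier transform on $L^2(\calS)$, whose kernel is proportional to $e^{-i\tr(\zeta H)}$.
\item Measure both registers, obtaining $\zeta\in\calS$ and $x\in\calV$.
\end{enumerate}
To describe the outcome, let $\Theta(x,Y)$ be the unique element of $\calS$ with
\begin{equation}\label{eq:Theta}
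 \tr\bigl(H\,\Theta(x,Y)\bigr)=\im\tr(x^\dagger HY)\qquad\text{for all }H\in\calS.
\end{equation}
Also define
\[
 \gamma_\tau(\Delta)=\pi^{-dk/2}(\det\tau)^{k/2}e^{-\tr(\Delta^\dagger\tau\Delta)/2},\qquad f(H,\Delta)=\sqrt{g(H)}\,\gamma_{\tau_H}(\Delta).
\]
Each $\gamma_{\tau_H}$ is a unit vector in $L^2(\calV)$. With $\wh f$ the Fourier transform of $f$ in its first argument, we call the probability density $|\wh f(\xi,\Delta)|^2$ on $\calS\times\calV$ the \emph{noise distribution}. It does not depend on~$Y$.

\begin{lemma}\label{lem:law}
When $\Phi_Y$ is measured, the law of $\bigl(\zeta-s\Theta(x,Y),\,x-Y\bigr)$ is within total variation distance $\delta/4$ of the noise distribution.
\end{lemma}
\begin{proof}
After step~1 the wavefunction is $f(H,x-Y)\,e^{i\im\tr(x^\dagger\tau_HY)}$. Where $\|H\|\leq1/2$, it agrees with
\begin{equation}\label{eq:ideal}
 f(H,x-Y)\,e^{is\im\tr(x^\dagger Y)}\,e^{is\tr(H\Theta(x,Y))},
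\end{equation}
and the two have the same modulus everywhere. Their $L^2$ distance is thus at most $2\sqrt{\Pr[\|H\|>1/2]}$. This is at most $\delta/4$, by \eqref{eq:Htail} and $d\leq k$. The Fourier transform of \eqref{eq:ideal} has modulus $|\wh f(\zeta-s\Theta(x,Y),x-Y)|$, and the change of variables in the statement preserves Lebesgue measure.
\end{proof}

\subsection{Bounding the noise}\label{sec:noise}

The essential feature of the next bound is that $\xi$ does not grow with $s$, whereas the signal $s\Theta(x,Y)$ does.

\begin{lemma}\label{lem:noise}
Under the noise distribution, with probability at least $1-\delta/2$,
\[
 \|\Delta\|^2\leq\nu/s,\qquad\|\Delta^\sharp\|^2\leq\nu'/s,\qquad\|\xi\|\leq2\nu.
\]
\end{lemma}
\begin{proof}
By Plancherel's theorem, $\Delta$ has density $\int g(H)\gamma_{\tau_H}(\Delta)^2\,dH$. So it is distributed as $\tau_H^{-1/2}Z$, where $H\sim g$ and $Z$ has independent standard complex Gaussian entries. Hence $\|\Delta\|^2\leq(2/s)\|Z\|^2$ and $\|\Delta^\sharp\|^2\leq(2/s)\|Z^\sharp\|^2$. A $p\times q$ Gaussian matrix has squared norm $O(p+q+\ln(1/\delta))$ except with probability $\delta/8$~\cite[Thm.~4.4.5]{Ver18}. As $d\leq k$ and $r\leq D$, the first two bounds hold except with probability~$\delta/4$.

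For the third bound, we claim that every $h\in\calS$ with $\|h\|_\Fro=1$ satisfies
\begin{equation}\label{eq:claim}
 \Pr\bigl[|\tr(\xi h)|\geq\nu\bigr]\leq O(81^de^{-\nu/128}).
\end{equation}
This suffices. Indeed, $u^\dagger\xi u$ is the inner product of $\xi$ with the projection of $uu^\dagger$ onto $\calS$, and that projection has Frobenius norm at most~$1$. A union bound over $\mathcal N$ then gives $\Pr[\|\xi\|>2\nu]\leq O(81^{2d}e^{-\nu/128})\leq\delta/4$.

To prove \eqref{eq:claim}, write $H=H_\perp+th$ with $H_\perp$ orthogonal to~$h$. Under $g$ these two components are independent. For fixed $H_\perp$, define the $L^2(\calV)$-valued function
\[
 \psi(t)=(\nu/2\pi)^{1/4}e^{-\nu t^2/4}\,\gamma_{\tau_{H_\perp+th}},
\]
so that $\int\|\psi(t)\|^2dt=1$. Plancherel's theorem in the variable $H_\perp$ gives
\begin{equation}\label{eq:slice}
 \Pr\bigl[|\tr(\xi h)|\geq\nu\bigr]=\E_{H_\perp}\int_{|v|\geq\nu}\|\wh\psi(v)\|^2\,dv.
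\end{equation}
By \eqref{eq:Htail}, the event $\|H_\perp\|>1/4$ contributes at most $2\cdot81^de^{-\nu/128}$. So fix $H_\perp$ with $\|H_\perp\|\leq1/4$. Split $\psi=\psi_{\rm in}+\psi_{\rm out}$ according to whether $|t|\leq1/4$. The part $\psi_{\rm out}$ has squared $L^2$ norm at most $2e^{-\nu/32}$, and so does its Fourier transform.

We treat $\psi_{\rm in}$ by shifting the contour. For $z=t+iy$ in the rectangle $|t|\leq1/4$, $|y|\leq1/8$, put $\tau(z)=s(\Id+H_\perp+zh)$. Its Hermitian part is $\tau(t)=\tau_{H_\perp+th}\succeq\frac s2\Id$. Let $\lambda_j$ be the eigenvalues of the Hermitian matrix $s\,\tau(t)^{-1/2}h\,\tau(t)^{-1/2}$. Then
\[
 \textstyle\sum_j\lambda_j^2\leq4,\qquad\det\tau(z)=\det\tau(t)\prod_j(1+iy\lambda_j)\neq0.
\]
So $(\det\tau(z))^{k/2}$ has a holomorphic branch near the rectangle that is positive on the real segment. For each $\Delta$, this extends $\psi_{\rm in}(t)(\Delta)$ holomorphically to the rectangle. A Gaussian integral gives
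\[
 \|\gamma_{\tau(z)}\|^2=\frac{|\det\tau(z)|^k}{(\det\tau(t))^k}=\prod_j(1+y^2\lambda_j^2)^{k/2}\leq e^{2ky^2}.
\]
Since $k\leq\nu/4$, it follows that
\[
 \|\psi_{\rm in}(t+iy)\|\leq\nu^{1/4}\exp(-\nu t^2/4+\nu y^2/2).
\]
Let $|v|\geq\nu$. In the integral $\int_{-1/4}^{1/4}e^{-ivt}\psi_{\rm in}(t)\,dt$, replace the segment by the other three sides of the half of the rectangle on which $|e^{-ivz}|=e^{-|vy|}$. We do this for each $\Delta$, and then apply Minkowski's integral inequality. Each vertical side contributes norm at most $\nu^{1/4}e^{-\nu/128}/|v|$. The horizontal side contributes at most
\[
 \tfrac12\nu^{1/4}e^{\nu/128-|v|/8}\leq8\nu^{1/4}e^{-\nu/128}/|v|.
\]
Thus $\|\wh{\psi_{\rm in}}(v)\|\leq10\nu^{1/4}e^{-\nu/128}/|v|$, and $\int_{|v|\geq\nu}\|\wh{\psi_{\rm in}}(v)\|^2dv=O(e^{-\nu/64})$. Substituting into \eqref{eq:slice} proves \eqref{eq:claim}.
\end{proof}

\subsection{The central estimation algorithm}\label{sec:central}

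\begin{theorem}\label{thm:central}
Using $O((rD+d\log(1/\delta))/\eps)$ lockstep runs of a process $J$ of rank at most $r$, one can output a purification $\wh Y$ with the following property. With probability at least $1-\delta$, some purification $Y$ of $J$ satisfies
\[
 \ell(Y,\wh Y)\leq\eps\qquad\text{and}\qquad J_{Y-\wh Y}\preceq O\Bigl(\frac{\eps\,(D+\log(1/\delta))}{r}\Bigr)J_\circ.
\]
\end{theorem}
\begin{proof}
Prepare the state of Proposition~\ref{prop:prep}, giving up before making any runs if $N>3sd$. As $dk=rD$, this respects the stated budget. Measure to obtain $(\zeta,x)$. Output a purification $\wh Y$, chosen measurably from the compact set of those satisfying
\begin{equation}\label{eq:feasible}
 \|x-\wh Y\|^2\leq\nu/s,\qquad\|(x-\wh Y)^\sharp\|^2\leq\nu'/s,\qquad\|\zeta-s\Theta(x,\wh Y)\|\leq2\nu.
\end{equation}
If there is none, or if we gave up, the output is arbitrary.

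The state of Proposition~\ref{prop:prep} is a mixture of states $\Phi_Y$, with $Y$ ranging over purifications of~$J$. By Lemmas~\ref{lem:law} and~\ref{lem:noise}, when $\Phi_Y$ is measured, $Y$ itself satisfies \eqref{eq:feasible} except with probability $3\delta/4$. Giving up costs a further~$\delta/4$. So it remains to compare two solutions $Y,\wh Y$ of \eqref{eq:feasible}.

Let $\sigma$ be any tester. By \eqref{eq:real},
\[
 0\leq1-\re\tr(\wh Y^\dagger\sigma Y)\leq\tfrac12\|Y-\wh Y\|^2\leq2\nu/s.
\]
For the imaginary part, expand $(x-\wh Y)^\dagger\sigma(x-Y)$ and apply \eqref{eq:Theta} with $H=\sigma$. This gives the identity
\[
 \im\tr(\wh Y^\dagger\sigma Y)=\im\tr\bigl((x-\wh Y)^\dagger\sigma(x-Y)\bigr)+\tr\bigl(\sigma\,(\Theta(x,Y)-\Theta(x,\wh Y))\bigr).
\]
Since $\|\sigma\|_1=1$, the two terms have absolute value at most $\nu/s$ and $4\nu/s$. Hence $\ell(Y,\wh Y)\leq7\nu/s=\eps$.

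Finally, $\|J_{Y-\wh Y}\|=\|(Y-\wh Y)^\sharp\|^2\leq4\nu'/s\leq\eps\nu'/(br)$, and $\Id=bJ_\circ$.
\end{proof}

\subsection{Conclusions from the central estimation algorithm}\label{sec:conclude}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Theorem~\ref{thm:central} with accuracy $\eps/7$, output $J_{\wh Y}$, and apply Theorem~\ref{thm:infid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $\delta=.01$ and $Y'=\wh Y$. For (a), run Theorem~\ref{thm:central} with accuracy $\eta=c\eps/\log(D/\eps)$, where $c$ is a small constant. Output $J'_\eta$ as in \eqref{eq:mix}, and apply Theorem~\ref{thm:KL}.

For (b), use accuracy $\eta=\eps\sqrt{r/D}$, which takes $O(r^{.5}D^{1.5}/\eps)$ runs, and output~$J'_\eps$. Proposition~\ref{prop:chi} applies with $\beta=O(\eta D/r)$ and bounds the divergence by $O(\eps)$. Rescaling $\eps$ by a constant completes the proof.
\end{proof}

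\begin{remark}
Theorem~\ref{thm:central} also contains both known rates for diamond-distance tomography. Trace distance is at most $\sqrt{2(1-\mathrm F)}$, so the case $m=1$ gives $O(rD/\eps^2)$. When $T=1$ and $br=d$, the Stinespring isometries are unitary, and $\|V-\wh V\|=\|\Id-\wh V^\dagger V\|\leq2\ell(Y,\wh Y)$. This gives $O(d^2/\eps)$ parallel queries.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Identifying one of many nearby processes}

Counting dimensions of spaces of polynomials is known to give $\Omega(rD)$ for channel tomography at constant accuracy~\cite{GMZ+25}. Lemma~\ref{lem:growth} shows that near a fixed process, the effective degree of an $n$-run experiment is only $O(n\eps)$. This supplies the extra factor we need.

\begin{lemma}\label{lem:identify}
Fix $a>0$. Let $Y_0,\dots,Y_L$ be purifications with $\ell(Y_i,Y_0)\leq\eps$, where $L\geq e^{aK}$ and $K=rD$. If an $n$-run experiment on $J_{Y_i}$ outputs $i$ with probability at least $2/3$ for every $i\geq1$, then $n=\Omega_a(K/\eps)$.
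\end{lemma}
\begin{proof}
Since $L\geq2$, the experiment distinguishes $J_{Y_1}$ from $J_{Y_2}$. Theorem~\ref{thm:infid} and the triangle inequality for $\sqrt{\Inf_n}$ then give $n\eps=\Omega(1)$. Thus $q:=\lceil9n\eps\rceil+4$ is $O(n\eps)$.

Let $\Psi^{(i)}$ be the polynomial \eqref{eq:Psi} for $Y=Y_i$, $Y'=Y_0$ and $m=n$. By \eqref{eq:parseval} and Cauchy--Schwarz,
\[
 \Bigl\|\sum_{j>q}\Psi^{(i)}_j\Bigr\|_\Fro\leq2^{-q}e^{6n\eps}\leq\tfrac1{16}.
\]
The remaining sum $\sum_{j\leq q}\Psi_j^{(i)}$ is a polynomial of degree at most $q$ in the $K$ entries of $Y_i-Y_0$, with vector coefficients independent of~$i$. Let $\Pi$ project onto the span of these coefficients, so that $\tr\Pi\leq\binom{K+q}q$. If $M_i$ projects onto output $i$, then $\|M_i\Pi\Psi^{(i)}(1)\|_\Fro\geq\sqrt{2/3}-1/16$, and hence $\tr(\Pi M_i)\geq1/2$. Summing over $i$ gives
\[
 e^{aK}\leq L\leq2\binom{K+q}q\leq\bigl(2e(1+K/q)\bigr)^q.
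\]
This forces $K/q=O_a(1)$.
\end{proof}

\subsection{Two packings}

The first packing adds an orthogonal perturbation to a center with a nearly flat Choi spectrum, a design taken from~\cite{CGO+26}.

\begin{lemma}\label{lem:pack1}
Suppose $b\geq2$, $br\geq2d$, and $\eps$ is at most a small universal constant~$\eps_0$. There are purifications $Y_0,\dots,Y_L$ with $L\geq e^{\Omega(rD)}$ and $\ell(Y_i,Y_0)\leq\eps$, such that the states $J_{Y_i}/d$ for $i\geq1$ have pairwise trace distance $\Omega(\sqrt\eps)$.
\end{lemma}
\begin{proof}
Split $B=B'\oplus B''$, with dimensions $b'=\lceil b/2\rceil$ and $b''=\lfloor b/2\rfloor$. We use only $r'=\min\{r,db''\}\geq r/3$ dimensions of~$E$. Note that $b'r'\geq d$ and $2b''r'\geq d$.

We first choose $Y_0\in X\otimes B'\otimes\C^{r'}$ with $Y_0Y_0^\dagger=\Id$, such that the $r'$ columns of $Y_0^\sharp$ are orthogonal and have squared norm at least $d/(2r')$. If $r'\geq d$, take the columns to be distinct basis vectors $|x\rangle|y\rangle$ scaled by $n_x^{-1/2}$, where each $x$ occurs $n_x$ times and $1\leq n_x\leq\lceil r'/d\rceil\leq b'$. If $r'<d$, partition the basis of $X$ into $r'$ groups of size $\lfloor d/r'\rfloor$ or $\lceil d/r'\rceil\leq b'$, and let the group $\{x_1,x_2,\dots\}$ give the column $\sum_l|x_l\rangle|l\rangle$.

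Next consider arrays $S\in X\otimes B''\otimes\C^{r'}$ with entries $\pm1$. They have $K'=db''r'\geq rD/9$ entries. By~\cite[Thm.~4.4.5]{Ver18}, for a constant $C_1$, at least half of them satisfy
\[
 \|S\|\leq C_1\sqrt{b''r'},\qquad\|S^\sharp\|\leq C_1\sqrt{db''}.
\]
Among these, greedily choose $S_1,\dots,S_L$ at pairwise Hamming distance at least $K'/4$, starting with a pair $S,-S$. Hoeffding's inequality gives $L\geq\max\{2,\frac12e^{K'/8}\}\geq e^{K'/16}$. Put $W_i=S_i/(C_1\sqrt{b''r'})$, so that $\|W_i\|\leq1$. The inequality $\|M\|_1\geq\|M\|_\Fro^2/\|M\|$ gives
\[
 \|(W_i-W_j)^\sharp\|_1\geq\sqrt{dr'}/(2C_1^2)\qquad(i\neq j).
\]

Define $Y_i=(\Id-\eps W_iW_i^\dagger)^{1/2}Y_0+\sqrt\eps\,W_i$. Since $W_iY_0^\dagger=0$, we have $Y_iY_i^\dagger=\Id$, so $Y_i$ is a purification. Also $\ell(Y_i,Y_0)\leq\|\Id-Y_iY_0^\dagger\|\leq\eps$. The $(B'',B')$ block of $J_{Y_i}/d$ differs from $(\sqrt\eps/d)\,W_i^\sharp(Y_0^\sharp)^\dagger$ in trace norm by at most $(\eps^{3/2}/d)\|W_i\|_\Fro\|Y_0\|_\Fro\leq\eps^{3/2}$. Hence
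\[
 \|J_{Y_i}/d-J_{Y_j}/d\|_1\geq\frac{\sqrt\eps}d\cdot\sqrt{\frac d{2r'}}\cdot\frac{\sqrt{dr'}}{2C_1^2}-2\eps^{3/2}=\Omega(\sqrt\eps).\qedhere
\]
\end{proof}

When there is no room for an orthogonal perturbation, we use coherent errors.

\begin{lemma}\label{lem:pack2}
Suppose $T=1$, $b\geq2$ and $d\leq br<2d$. For every $m$ there are purifications $Y_0,\dots,Y_L$ with $L\geq e^{\Omega(rD)}$ and $\ell(Y_i,Y_0)\leq1/(4m)$, such that $\Inf_m(J_{Y_i},J_{Y_j})=\Omega(1)$ for distinct $i,j\geq1$.
\end{lemma}
\begin{proof}
Here $d\geq2$. Let $p=\min\{\lfloor d/2\rfloor,\lfloor b/2\rfloor r\}\geq d/3$, so that $p^2=\Omega(rD)$. Choose subspaces $\C^2\otimes\C^p\subseteq X$ and $\C^2\otimes\C^{\lfloor b/2\rfloor}\subseteq B$. Let $V_0:X\to B\otimes E$ be an isometry that, on the first subspace, transmits the qubit and embeds $\C^p$ into $\C^{\lfloor b/2\rfloor}\otimes E$.

By a volume argument there are $L\geq2^{p^2}$ Hermitian $p\times p$ matrices $H_i$ with $\|H_i\|\leq1$ and $\|H_i-H_j\|\geq1/2$. Put $\eps=1/(4m)$ and $U_j=e^{i\eps H_j}$. Let $C_j$ apply $U_j$ controlled on the qubit, and act trivially outside $\C^2\otimes\C^p$. Take $V_j=V_0C_j$ and $Y_j=V_j^\top$, with $Y_0=V_0^\top$. Then $\ell(Y_j,Y_0)\leq\|\Id-C_j\|\leq\eps$.

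For $j\neq l$ we have $\eps/4\leq\eps/2-\eps^2\leq\|U_j-U_l\|\leq2\eps$. So $U_lU_j^\dagger$ has an eigenvector $w$ whose eigenphase $\varphi$ satisfies $\eps/4\leq|\varphi|\leq\pi\eps$. Given a qubit, append $w$, apply $C_j^\dagger$, apply the channel, and keep only the qubit. Under channel $j$ this does nothing, and under channel $l$ it applies $\mathrm{diag}(1,e^{i\varphi})$. Doing it $m$ times to $|+\rangle$ produces two states of fidelity $\cos(m\varphi/2)\leq\cos(1/32)$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find a family as in Lemma~\ref{lem:identify}, with $\eps=O(1/m)$, whose members have pairwise $\Inf_m=\Omega(1)$. For small enough $\eta_0$, the member closest to $\wh J$ is then the true one, and the lemma gives $n=\Omega(rDm)$.

If $br\geq2d$, use Lemma~\ref{lem:pack1} with $\eps=\eps_0/m$. The states $J_{Y_i}/d$ have pairwise fidelity $1-\Omega(1/m)$, and $m$ runs yield $m$ copies of them by Fact~\ref{fact:combs}(b).

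If $br<2d$ and $\dim B_t\geq2$ for some $t<T$, consider only processes whose $t$th output lies in a fixed subspace of dimension $\lfloor\dim B_t/2\rfloor$. These are the processes for smaller systems, with a parameter $d'\in[d/3,d/2]$ in place of~$d$. The previous case applies to them with rank bound $\min\{r,d'b\}\geq r/3$, and we lose only a constant factor.

In the remaining case $br<2d$ and all outputs before the last are trivial. The process is then a channel from $X$ to $B$, and Lemma~\ref{lem:pack2} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strategy}]
Take $r=D$. For the upper bound, use Theorem~\ref{thm:main} with accuracy $\eps^2/2$ and $m=1$. For the lower bound, note that $br\geq2d$. Lemma~\ref{lem:pack1}, with a large constant times $\eps^2$ in place of $\eps$, gives processes at pairwise strategy distance more than~$2\eps$. Now apply Lemma~\ref{lem:identify}.
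\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
Let $A_1$ be trivial and let $B_1,A_2,B_2$ be qubits. Write $\mathsf X,\mathsf Z$ for the Pauli matrices. The process $J_\theta$ outputs a uniformly random bit $c$ in its first step and applies $\exp(i(-1)^c\theta\mathsf Z)$ in its second. An experiment that reads $c$ and conjugates the second step by $\mathsf X^c$ implements $e^{i\theta\mathsf Z}$. For $\theta=\pi/(2m)$, this gives $\Inf_m(J_\theta,J_0)=1$. A successful learner must therefore distinguish $J_\theta$ from~$J_0$.

Regarded as a channel, $J_\theta$ has the Stinespring isometry
\[
 V_\theta=2^{-1/2}\sum_{c}|c\rangle_{B_1}|c\rangle_E\otimes\exp(i(-1)^c\theta\mathsf Z),
\]
and $V_0^\dagger V_\theta=(\cos\theta)\Id$. By Theorem~\ref{thm:infid} with $T=1$, any $n$ uses of this channel produce infidelity at most $7n\theta^2/2$. Hence $n=\Omega(m^2)$.
\end{proof}

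\section{Open Problems}

For $T\geq2$ our bounds are tight when $r\geq d/b$. Processes of lower rank can have far fewer than $rD$ parameters. What is the optimal coefficient of $m$ in terms of the memory dimensions between the steps?

Our algorithm is coherent across all of its runs. Theorem~\ref{thm:main} leaves open how much quantum memory is really needed for a cost linear in~$m$. We also have not given efficient circuits for the measurement, or an efficient way to solve \eqref{eq:feasible}.

Theorem~\ref{thm:strong}(b) concerns a single run, and it would be good to know the optimal dependence on $m$ for $\chi^2$-divergence. Finally, Flammia and O'Donnell used $\chi^2$-tomography of marginals to test for zero mutual information with fewer copies than full tomography requires. The corresponding question here is whether one can test that a process has no memory, against all $m$-run experiments, with substantially fewer than $D^2m$ runs.

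\end{document}
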